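# Minimax Attitude Filtering on SO(3) over All Motions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attitude filter has to work without knowing how the body will move. This paper studies the smallest mean error that a filter can guarantee for all motions, given a gyroscope and non-collinear vector measurements in white noise. For white gyro noise with an unknown time-varying covariance under an isotropic bound, a minimax filter is obtained exactly, at every noise level. The remaining results concern the leading small-noise term of the time-averaged error. For anisotropic white gyro noise, this term is found in closed form and is attained by a periodically restarted fixed-gain complementary filter. For Gaussian gyro noise with a white floor, a bounded nonincreasing spectrum and a bounded time-varying gain, rest is the least favourable motion when the references are isotropic. For other references, the minimax Wahba error is at most 3/2 times the static value, and 3/2 is sharp. The last two results follow from a sharp determinant inequality for a matrix gain placed between two low-pass filters.

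## I. Introduction

Aircraft, spacecraft and robots obtain their attitude by combining a gyroscope with body-frame measurements of known directions. The directions alone give a static solution [2], which is noisy when the sensors are inexpensive. Filtering reduces this noise at the cost of admitting gyro errors.

Two families of filters are in common use. Gaussian filters include the multiplicative and invariant extended Kalman filters [3]–[5]. Nonlinear filters on SO(3) include the complementary filter [6] and the neural-adaptive filter of Hashim, Abouheaf and Vamvoudakis [1]. The aim of [1] is a mean-square guarantee that needs neither a model of the motion nor the time-varying gyro covariance. This raises the question of the best possible guarantee of that kind.

The usual optimality theory does not answer it. In [1] and [3], the measured rate is treated as a given input and the attitude as a diffusion. Proposition 1 shows that in this model a noisier gyro can give a smaller optimal error. Classical accuracy formulas [7], [8] describe one axis of a body at rest. The Cramér–Rao bound of [9] assumes a perfect gyro. Linear minimax theory [10] allows uncertain covariances but takes the system as given. Here the unknown motion itself redirects the gyro noise and shifts its spectrum.

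This paper makes three contributions.

1. For white gyro noise under an isotropic bound, it gives an exactly minimax filter at every noise level (Theorem 1).
2. For anisotropic white gyro noise, it gives the small-noise minimax error, fixed gains that attain it, and least favourable motions (Theorem 2).
3. For coloured gyro noise satisfying Assumption 2, it proves that the static formula is the small-noise minimax error for isotropic references. For the Wahba loss and arbitrary references, the formula is correct within the sharp factor 3/2 (Theorem 3). With isotropic sensors and one Gauss–Markov bias, fixed gains again suffice (Theorem 4).

To our knowledge, these minimax values have not been determined before. The trajectory independence of invariant errors under isotropic noise is known [4]. The lower bounds adapt the diffuse-prior and local minimax methods of [11], [12]. For orthogonal gains, our determinant inequality follows from classical results [14], [15]. The new case is that of an arbitrary gain with bounded mean power.

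Section II collects preliminaries. Section III states the problem and the supporting lemmas. Section IV presents the filters and the main theorems. Section V evaluates the formulas, and Section VI concludes.

## II. Preliminaries

For $a,b\in\mathbb R^3$, let $[a]_\times b=a\times b$. Matrices carry the Frobenius norm and inner product, and $|a|_\Gamma^2=a^\top\Gamma a$. Stratonovich differentials are marked by $\circ$. As in [1], $\|R\|_{\rm I}=\frac14{\rm Tr}(I-R)$.

Let $x$ be an $\mathbb R^3$-valued process on $[0,\tau]$ with continuous kernel $\mathcal C_x(t,s)=\mathbb E x_tx_s^\top$. For positive definite $J$ and $\Gamma$, consider the observation

$$d\zeta=x\,dt+J^{-1/2}dW,\tag{1}$$

where $W$ is a standard Brownian motion independent of $x$. Let $\mathcal E(x)$ be the minimum of $\int_0^\tau\mathbb E|x_t-\hat x_t|_\Gamma^2dt$ over causal linear estimators $\hat x_t=\int_0^th(t,s)d\zeta_s$.

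The optimal kernel solves $h(t,\cdot)(J^{-1}+\mathcal C_x|_{[0,t]})=\mathcal C_x(t,\cdot)$. Hence $h(t,\cdot)\in L^2$ and the error at time $t$ are locally Lipschitz in $\mathcal C_x$ for the uniform norm. The error of a fixed linear estimator increases with $\mathcal C_x$ in the operator order.

Put $\mathcal I(x)=\log\det(I+\mathcal C_x)$. Duncan's theorem [13] says that the integrated causal error in unit white noise is twice the mutual information. Applied to a Gaussian process with the same kernel, it gives

$$\mathcal E(x)=\mathcal I(J^{1/2}x)\qquad\text{when }\Gamma=J.\tag{2}$$

**Lemma 1.** The following hold.

(a) $\sqrt{\mathcal I(x+x')}\le\sqrt{\mathcal I(x)}+\sqrt{\mathcal I(x')}$.

(b) If the paths of $x$ lie in a fixed space of dimension $d$, then $\mathcal I(x)\le d\log(1+\mathbb E\int_0^\tau|x|^2)$.

(c) If $x_t=\int_0^tf_s\,ds$, then $\mathcal I(x)\le3\tau L^{-1/2}+L\,\mathbb E\int_0^\tau|f|^2$ for every $L>0$.

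*Proof.* We have $\mathcal C_{x+x'}\preceq(1+\delta)\mathcal C_x+(1+\delta^{-1})\mathcal C_{x'}$. The map $\mathcal C\mapsto\log\det(I+\mathcal C)$ is increasing and subadditive on positive operators. Also $\log(1+cu)\le c\log(1+u)$ for $c\ge1$. Optimizing over $\delta$ gives (a). Part (b) follows by counting eigenvalues.

Integration on $[0,\tau]$ has singular values $s_m=\tau/(\pi(m-\frac12))$, each of multiplicity three. Hadamard's inequality in its singular basis gives $\mathcal I(x)\le\sum\log(1+s_m^2b_m)$ with $\sum b_m=\mathbb E\int|f|^2$. Now use

$$\log(1+s^2b)\le\log(1+s^2/L)+Lb,\qquad\prod_{m\ge1}(1+s_m^2/L)=\cosh(\tau/\sqrt L).\qquad\blacksquare$$

In particular, by (c), $\mathcal I(x)=o(\tau)$ whenever $\mathbb E\int_0^\tau|f|^2=o(\tau)$.

## III. Problem Formulation

### A. Measurements and Dynamics

A *motion* is a solution of $\dot R=R[\Omega]_\times$ on SO(3). Its initial value is arbitrary, and $\Omega$ is any measurable, locally bounded function. The gyro output $G$ and the vector measurements $y_i$ satisfy

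$$dG=\Omega\,dt+\varepsilon\,dN,\qquad dN=Q(t)(d\beta+z\,dt),\qquad dy_i=R^\top r_i\,dt+\varepsilon\,dV_i.\tag{3}$$

Here $\beta$ and the $V_i$ are standard Brownian motions, and $\beta,V_i,z$ are independent. Relative sensor accuracies are absorbed in the lengths of the known references $r_i$.

**Assumption 1.** The references are not all collinear. The inertial axes are chosen so that
$$J=\sum_i(|r_i|^2I-r_ir_i^\top)={\rm diag}(j_1,j_2,j_3)\succ0.$$
The references are called *isotropic* if $J$ is a multiple of $I$.

**Assumption 2.** The process $z$ is centred, stationary and Gaussian, with independent components. Each has the known spectral density $\varphi-1\ge0$, which is bounded, integrable, even, and nonincreasing on $[0,\infty)$.

Thus $\dot\beta+z$ has spectrum $\varphi$. White noise is the case $z=0$, and finite sums of Gauss–Markov biases are allowed.

The gain $Q(t)$ is deterministic, measurable, symmetric and positive semidefinite. The filter knows only a bounded class $\mathcal Q$ containing it. In model (3), $Q(t)$ can be recovered causally for almost every $t$, because $G$ has quadratic variation $\varepsilon^2\int Q^2dt$. The filters of Theorems 1 and 3 use this idealization. Those of Theorems 2 and 4 do not.

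Fix $\Gamma={\rm diag}(\gamma_1,\gamma_2,\gamma_3)\succ0$. If $\hat RR^\top$ is a rotation by $\alpha$ about the unit vector $n$, define the loss
$$\ell(R,\hat R)=\sin^2(\alpha/2)\,n^\top\Gamma n.$$
For $\Gamma=I$, this is the criterion $\|R^\top\hat R\|_{\rm I}$ of [1]. For $\Gamma=J$, it is the Wahba loss $\frac14\sum_i|\hat R^\top r_i-R^\top r_i|^2$.

**Definition 1.** A filter is any causal, possibly randomized, SO(3)-valued function of the data. The minimax error is
$$\mathcal V_T(\varepsilon)=\inf_{\rm filters}\ \sup_{R,\;Q\in\mathcal Q}\ \frac1T\int_0^T\mathbb E\,\ell(R_t,\hat R_t)\,dt.$$
Its small-noise coefficients are
$$\overline v=\limsup_{\varepsilon\to0}\limsup_{T\to\infty}\frac{4\mathcal V_T(\varepsilon)}{\varepsilon^2},\qquad\underline v=\liminf_{\varepsilon\to0}\liminf_{T\to\infty}\frac{4\mathcal V_T(\varepsilon)}{\varepsilon^2}.$$
A filter restarted with period $\tau$ *attains* $v$ if the corresponding upper coefficient of its worst-case error is at most $v+o(1)$ as $\tau\to\infty$.

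The conventional substitute for (3) fixes the measured rate $\Omega_m$ and takes

$$dR=R[\Omega_m]_\times dt-R\circ[Q\,d\beta]_\times,\qquad dy_i=R^\top r_i\,dt+\sigma\,dV_i,\tag{4}$$

with $R_0$ uniform. In (3), extra white gyro noise cannot help, since the filter could add that noise itself. Model (4) lacks this property, so its use needs justification.

**Proposition 1.** There are instances of (4) in which increasing $Q^2$ strictly decreases the Bayes error for $\|R^\top\hat R\|_{\rm I}$.

The proof is in the Appendix.

### B. Filter Structure and Error Dynamics

Let $dU=U\circ[dG]_\times$ be the integrated gyro, with $U_0=I$ unless stated otherwise. Put $X=RU^\top$ and $d\bar y_i=U\,dy_i$. Then

$$dX=-\varepsilon[R\,dN]_\times\circ X,\qquad d\bar y_i=X^\top r_i\,dt+\varepsilon\,d\bar V_i.\tag{5}$$

The $\bar V_i$ are standard Brownian motions independent of the motion and of $N$. Also $\ell(R,\hat XU)=\ell(X,\hat X)$. Since (5) contains $R$ but not $\Omega$, the estimates below are uniform over motions.

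Consider a window $[t_0,t_0+\tau]$ with $t_0\ge1$, and measure time from $t_0$. The notation $O(\varepsilon^k)$ refers to every $L^p$ norm. Its constants may depend on $\tau$, but not on $t_0$, the motion or $Q$.

Let $\bar X$ solve Wahba's least-squares problem for the increments of $\bar y_i$ on $[t_0-1,t_0]$. Assumption 1 gives $\bar X=X_{t_0}+O(\varepsilon)$. By (5),

$$X_t\bar X^\top=I-\varepsilon[\theta_t+\xi]_\times+O(\varepsilon^2),\qquad\theta_t=\int_0^tR\,dN.\tag{6}$$

The vector $\xi$ is determined before the window, and $\mathbb E|\xi|^2\le C_0$ with $C_0$ independent of $\tau$.

**Lemma 2.** For $\Gamma=J$,
$$\overline v\le\limsup_{\tau\to\infty}\ \sup_{R,Q,t_0}\ \tau^{-1}\mathcal I(J^{1/2}\theta).$$

*Proof.* Tile $[1,\infty)$ by windows. On each window form
$$d\zeta=\varepsilon^{-1}J^{-1}\sum_ir_i\times\bar X\,d\bar y_i=(\theta+\xi)dt+J^{-1/2}dW+O(\varepsilon)dt.$$
Here $W$ is independent of $N$ and of the past.

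Let $h_R$ be the optimal kernel in (1) for the covariance $(1+\delta)\mathcal C_\theta+(1+\delta^{-1})C_0I$, where the last term is a constant kernel. This covariance dominates $\mathcal C_{\theta+\xi}$. By (2) and subadditivity, the error of $h_R$ for $\theta+\xi$ is at most
$$(1+\delta)\mathcal I(J^{1/2}\theta)+O_\delta(\log\tau).$$

The kernel depends causally on $(R,Q)$ and is Lipschitz in $R$ for the uniform norm. Replace $R$ by $\bar XU=R+O(\varepsilon)$. The new kernel is still independent of $W$, so the estimate $\hat x$ changes by $O(\varepsilon)$. Output $\hat R=\exp(-\varepsilon[\hat x]_\times)\bar XU$. By (6),
$$\ell(R,\hat R)=\tfrac14\varepsilon^2|\theta+\xi-\hat x|_\Gamma^2+O(\varepsilon^3).$$
Let $T\to\infty$, $\varepsilon\to0$, $\tau\to\infty$ and $\delta\to0$, in that order. ∎

For the converse, let $Q$ be constant and extend $N$ to negative times with stationary increments. Let $z^\circ$ be $z$ minus its conditional mean given $N$ before the window. Define $N^\circ$ and $\theta^\circ$ with $z^\circ$ in place of $z$.

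**Lemma 3.** Suppose that $\mathcal Q$ contains a constant $Q\succ0$. For every smooth $\tau$-periodic motion $R_*$, the process $\theta^\circ=\int R_*dN^\circ$ satisfies $\underline v\ge\mathcal E(\theta^\circ)/\tau$.

*Proof.* Use the prior $R=\exp(\varepsilon[\vartheta]_\times)R_*$. Independently on each period, take
$$\vartheta_t=L\sum_{l=1}^mg_l\sin(\pi lt/\tau),$$
with independent standard Gaussian vectors $g_l$. Reveal all variables preceding the period to the filter.

Subtract the known terms from the data and divide by $\varepsilon$. This leaves
$$R_*^\top\dot\vartheta\,dt+dN^\circ+O(\varepsilon)dt,\qquad-R_*^\top(\vartheta\times r_i)dt+dV_i+O(\varepsilon)dt.$$
Both noises have a nondegenerate white part. By the Cameron–Martin formula and Pinsker's inequality, deleting the remainders changes the joint law by $O(\varepsilon)$ in total variation, for fixed $L$ and $m$.

Write $\hat R=\exp(\varepsilon[\hat\vartheta]_\times)R_*$. For fixed $M$, on the event $|\vartheta_t|\le\varepsilon^{-1/2}$,
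$$4\varepsilon^{-2}\ell(R_t,\hat R_t)\ge(1-o(1))\min\{|\vartheta_t-\hat\vartheta_t|_\Gamma^2,M\}.$$
In the limiting Gaussian model, the conditional mean minimizes this truncated loss, by Anderson's lemma [12]. Letting $M\to\infty$ shows that $\underline v$ is at least the average quadratic Bayes error of that model.

Its data are equivalent to the path $\vartheta+\theta^\circ$ together with observation (1) of $\theta^\circ$. Estimating $\vartheta_t$ is therefore the same as estimating $\theta_t^\circ$.

Fix $t<\tau$. On $[0,t]$, the Cameron–Martin norm of $\theta^\circ$ is equivalent to the $L^2$ norm of the derivative, and the sines span a dense subspace. As $L\to\infty$, the conditional covariance of $\theta^\circ$ given $\vartheta+\theta^\circ$ tends to that of its Cameron–Martin projection onto the first $m$ sines. As $m\to\infty$, this converges uniformly to $\mathcal C_{\theta^\circ}$ on $[0,t]^2$. Continuity of the linear filtering error and Fatou's lemma finish the proof. ∎

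### C. A Determinant Inequality

**Lemma 4.** Let $F$ and $H$ be Fourier multipliers on periodic $L^2([0,\tau];\mathbb C^d)$. Suppose that their scalar symbols $f_m,h_m$ are positive, even and nonincreasing in $|m|$, with $\sum f_m<\infty$. Let $A(t)$ be a bounded $d\times d$ matrix with $\tau^{-1}\int_0^\tau|A|^2dt\le dp$, where $p>0$. Then

$$\log\det(I+F^{1/2}AHA^*F^{1/2})\le d\sum_{m\in\mathbb Z}\log(1+pf_mh_m).\tag{7}$$

Equality holds for $A=\sqrt p\,I$.

*Proof.* By scaling, take $p=1$. For $c>0$, set
$$\psi_c(x)=\begin{cases}x,&x\le c,\\c+c\log(x/c),&x>c.\end{cases}$$
Differentiation in $x$ verifies that
$$\log(1+x)=\int_0^\infty\psi_c(x)\,\frac{2\,dc}{(1+c)^3}.$$
It thus suffices to prove ${\rm Tr}\,\psi_c(SS^*)\le d\sum\psi_c(f_mh_m)$ for $S=F^{1/2}AH^{1/2}$.

Suppose that $\mathcal M=\{m:f_mh_m>c\}$ equals $\{|m|\le M\}$. Choose $f^\circ\in[f_{M+1},f_M]$ and $h^\circ\in[h_{M+1},h_M]$ with $f^\circ h^\circ=c$. Put $f'=\min(f,f^\circ)$ and $h'=\min(h,h^\circ)$. If $\mathcal M$ is empty, put $f'=f$ and $h'=h$. Define $S'$ from these symbols. Then $S=D_1S'D_2$, where $D_i\succeq I$ and $D_i-I$ has finite rank.

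Multiplication by such a $D$ increases every singular value. Horn's inequality [14] gives
$$\prod_{i\le n}s_i(DB)\le\det D\prod_{i\le n}s_i(B),$$
and likewise for multiplication on the right. Since $\psi_c(y)-\psi_c(x)\le c\log(y/x)$ for $y\ge x>0$, and $\psi_c(x)\le x$,

$${\rm Tr}\,\psi_c(SS^*)\le{\rm Tr}(S'S'^*)+cd\sum_{m\in\mathcal M}\log(f_mh_m/c).\tag{8}$$

Let $A_l$ be the Fourier coefficients of $A$. The sequences $f'$ and $h'$ are similarly ordered. The rearrangement inequality and Parseval's identity give
$${\rm Tr}(S'S'^*)=\sum_l|A_l|^2\sum_mf'_mh'_{m-l}\le d\sum_mf'_mh'_m.$$
With this bound, the right side of (8) is at most $d\sum\psi_c(f_mh_m)$. ∎

Define

$$\Psi(p)=\frac1{2\pi}\int_{\mathbb R}\log\Big(1+\frac{p\,\varphi(\nu)}{\nu^2}\Big)d\nu.\tag{9}$$

This is the Yovits–Jackson error [8] for one axis at rest.

**Lemma 5.** Let $x_t=\int_0^tA(d\beta+z\,ds)$ with $|A(s)|^2\le3p$. Then, uniformly in $A$,
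$$\mathcal I(x)\le3\tau\Psi(p)+o(\tau).$$
For $A={\rm diag}(\sqrt{p_i})$, we have $\mathcal I(x)=\tau\sum_i\Psi(p_i)+o(\tau)$. Replacing $z$ by $z^\circ$ changes $\mathcal I(x)$ by $o(\tau)$.

*Proof.* Put $\nu_m=2\pi m/\tau$. Write $z=g*w$, where $w$ is white and $\hat g=\sqrt{\varphi-1}$. Let $z_\tau$ be obtained from $w|_{[0,\tau]}$ by the periodic multiplier $\hat g(\nu_m)$. We claim that
$$\mathbb E\int_0^\tau|z-z_\tau|^2=o(\tau).$$
For smooth, compactly supported $g$, the two processes agree except near the endpoints. The general case follows by approximating $g$ in $L^2$. The Riemann sums for the squared approximation error converge because $\hat g$ is bounded, monotone on each half-line, and square integrable. By Lemma 1(a),(c), we may therefore replace $z$ by $z_\tau$.

Integration equals the periodic multiplier $1/(i\nu_m)$, $m\ne0$, up to an affine function of time. By Lemma 1(b), this function is negligible, and so is the mode $m=0$. Apply Lemma 4 with $h_m=\varphi(\nu_m)$, $f_m=\nu_m^{-2}$ for $m\ne0$, and $f_0=f_1$. The resulting Riemann sum gives the upper bound. For constant diagonal $A$, the operator is diagonal and gives the stated equality.

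Finally, let $\varrho\in L^2$ be the autocovariance of a component of $z$. The covariance operator of the past of $\dot\beta+z$ is at least $I$. Hence
$$\mathbb E|z_t-z_t^\circ|^2\le3\int_t^\infty\varrho(u)^2du\longrightarrow0.$$
Apply Lemma 1(a),(c) once more. ∎

## IV. Minimax Filter Design

### A. White Gyro Noise at Every Noise Level

Consider the auxiliary problem

$$dX=-\varepsilon q[d\beta]_\times\circ X,\qquad d\bar y_i=X^\top r_i\,dt+\varepsilon\,d\bar V_i,\tag{10}$$

with $X_0$ uniform. Let $B_q(t)$ be its Bayes error at time $t$. It is the isotropic case of (4), with the known rotation removed.

> **Algorithm 1: Minimax filter for $Q(t)\preceq qI$**
>
> 1. Draw $U_0$ uniformly from SO(3), and generate an independent Brownian motion $\beta'$.
> 2. Recover $Q(t)^2$ from the quadratic variation of $G$.
> 3. Integrate $dU=U\circ[dG+\varepsilon(q^2I-Q^2)^{1/2}d\beta']_\times$.
> 4. Apply the Bayes estimator of (10) to $d\bar y_i=U\,dy_i$, obtaining $\hat X$.
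> 5. Output $\hat R=\hat XU$.

Step 4 propagates a full posterior density.

**Theorem 1.** Let Assumption 1 hold, let $z=0$, and fix any $\varepsilon>0$.

(a) For every motion and every $Q(t)\preceq qI$, Algorithm 1 has expected loss exactly $B_q(t)$ at each time $t$.

(b) For constant $Q\succ0$, every filter has worst-case expected loss at least $B_{\bar q}(t)$, where $\bar q^2={\rm Tr}\,Q^2/3$. The same holds for averages over $[0,T]$.

Consequently, for $\mathcal Q=\{Q:Q(t)\preceq qI\}$ with $q>0$,
$$\mathcal V_T(\varepsilon)=\frac1T\int_0^TB_q(t)\,dt.$$

*Proof.* (a) The augmented gyro noise has covariance $q^2I$. By Lévy's characterization, rotating its increments by $R$ leaves it a Brownian motion. Also $X_0=R_0U_0^\top$ is uniform. Thus (5) has exactly the law (10).

(b) Put $\Sigma=Q^2$ and divide time into cells of length $h$. Take $R_0$ uniform. On different cells, let $\Omega$ take independent constant values with law $\mathcal N(0,\varepsilon^2M\Sigma/h)$. We let $M\to\infty$ and $Mh\to0$.

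The vectors
$$\eta_n=\Delta_nN-\frac{\Delta_nG}{\varepsilon(1+M)}$$
are independent Gaussians with covariance $hM\Sigma/(1+M)$. They are uncorrelated with the increments of $G$ and with its bridges inside the cells. Hence they are independent of the whole path $G$.

Define $X_0^\circ=X_0$ and $X_{n+1}^\circ=X_n^\circ m_n^\circ$, where $m_n^\circ=\exp(-\varepsilon[U_n\eta_n]_\times)$. Let $m_n=X_n^\top X_{n+1}$ be the true cell increment. In Itô form, (5) reads
$$dX=-\varepsilon X[U\,dN]_\times+\tfrac12\varepsilon^2X\sum_{l=1}^3[UQe_l]_\times^2dt.$$
Within a cell, $X$ and $U$ move by $O(\sqrt{Mh})$. Put $\rho=\sqrt{Mh}+M^{-1/2}$. Given the earlier cells, $m_n(m_n^\circ)^\top-I$ therefore has mean $O(h\rho)$ and second moment $O(h\rho^2)$. The increments of $X_n(X_n^\circ)^\top$ obey the same bounds. Doob's inequality gives $\mathbb E\sup_{t\le T}|X-X^\circ|\to0$.

Next, the cell increments of $U$ are independent and identically distributed. Their mean action by conjugation on traceless symmetric matrices is
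$$I+\tfrac12\varepsilon^2(1+M)h\sum_lL_l^2+O((Mh)^{3/2}),$$
where $L_l$ is the commutator with $[Qe_l]_\times$. The $L_l$ are skew and have no common null vector. This mean action thus has operator norm at most $1-cMh$ for some $c>0$. Summing correlations gives
$$h\sum_{nh\le t}U_n\Sigma U_n^\top\longrightarrow\bar q^2tI$$
in probability, uniformly for $t\le T$.

Given $G$, the process $X^\circ$ is a product of independent exponentials of centred Gaussian increments. Their covariances tend to zero, and their partial sums tend to $\varepsilon^2\bar q^2tI$. By the functional central limit theorem on Lie groups [17], its conditional law converges in probability to the signal law in (10).

Finally, if two signals are coupled, their Bayes errors under the observations in (10) differ by at most $C\,\mathbb E\sup_{t\le T}|X-X'|$. This follows from Pinsker's inequality and the Lipschitz property of $\ell$. The Bayes error under our prior, even with all of $G$ revealed, therefore tends to $B_{\bar q}(t)$ for every $t\le T$. A Bayes error is a lower bound on the worst-case error. ∎

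### B. Anisotropic White Gyro Noise

Consider the complementary filter [6] with a matrix gain:

$$\begin{aligned}d\iota&=J^{-1}\sum_i(\hat R\,dy_i)\times r_i,\\d\hat R&=\hat R\circ[dG-\hat b\,dt]_\times+[K\,d\iota]_\times\circ\hat R,\\d\hat b&=-a\hat b\,dt-\kappa\hat R^\top d\iota.\end{aligned}\tag{11}$$

At the start of each window, set $\hat R=\bar XU$ and $\hat b=0$. The equation for $\hat RR^\top$ does not contain $\Omega$. Taylor expansion and Gronwall's inequality therefore give $\hat RR^\top=I+\varepsilon[e]_\times+O(\varepsilon^2)$ and $\hat b=\varepsilon b_1+O(\varepsilon^2)$, uniformly over motions, where

$$\begin{aligned}de&=R(dN-b_1dt)-K(e\,dt-J^{-1/2}dW),\\db_1&=-ab_1dt+\kappa R^\top(e\,dt-J^{-1/2}dW).\end{aligned}\tag{12}$$

Let $\Sigma$ have eigenvalues $\lambda_1\ge\lambda_2\ge\lambda_3>0$. Number the inertial axes so that $w_i=\gamma_i^2/j_i$ is nonincreasing. Define $u_i>0$ by

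$$u_i^2=\max_{l\le i}\ \min_{m\ge i}\ \frac{\lambda_l+\dots+\lambda_m}{w_l+\dots+w_m}.\tag{13}$$

**Theorem 2.** Let Assumption 1 hold and let $z=0$. Suppose that $\mathcal Q$ contains $\Sigma^{1/2}$. Suppose also that, for each $Q\in\mathcal Q$ and $i=1,2,3$, the sum of the $i$ largest eigenvalues of $Q(t)^2$ is at most $\lambda_1+\dots+\lambda_i$. Then
$$\underline v=\overline v=\sum_{i=1}^3w_iu_i.$$
This value is attained by (11) with $K={\rm diag}(\gamma_iu_i)$ and $\kappa=0$.

*Proof.* The $u_i^2$ are the slopes of the greatest convex minorant of the points $(\sum_{l\le i}w_l,\sum_{l\le i}\lambda_l)$, $0\le i\le3$. In particular, they are nondecreasing. Put $s_i=w_iu_i^2$. Then

$$\sum_{l\le i}s_l\le\sum_{l\le i}\lambda_l,\tag{14}$$

with equality when $i=3$ or $u_i<u_{i+1}$.

Put $S=RQ^2R^\top$, $k_i=\gamma_iu_i$ and $p_i=\mathbb Ee_i^2$. By (12),
$$\dot p_i=-2k_ip_i+S_{ii}+k_i^2/j_i.$$
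Ky Fan's inequality [16] gives $\sum_{l\le i}S_{ll}\le\sum_{l\le i}\lambda_l$. Summation by parts and (14) yield
$$\sum_i\frac{S_{ii}}{u_i}\le\sum_i\frac{\lambda_i}{u_i}=\sum_i\frac{s_i}{u_i}=\sum_iw_iu_i.$$
Multiply the equation for $p_i$ by $\gamma_i/(2k_i)$, sum, and integrate. This gives
$$\int_0^\tau\mathbb E|e|_\Gamma^2dt\le\tau\sum_iw_iu_i+C,$$
which proves the upper bound.

For the lower bound, we check that $s$ is nonincreasing. If $u_i=u_{i+1}$, this follows from the order of $w$. Otherwise (14) gives $s_i\ge\lambda_i\ge\lambda_{i+1}\ge s_{i+1}$. Thus $s$ is majorized by $\lambda$, and so is a convex combination of its permutations [16]. It follows that ${\rm diag}(s)$ is a convex combination of at most six matrices $R_l\Sigma R_l^\top$.

Let $R_*$ cycle rapidly through these attitudes, with the corresponding time fractions and short smooth transitions. Then $\mathcal C_\theta$ converges uniformly to $\min(t,t'){\rm diag}(s)$. For that covariance, the weighted Kalman error is $\sum_iw_iu_i\tanh(k_it)$. Apply Lemma 3 and let $\tau\to\infty$. ∎

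For $J=\Gamma=I$, the value is $\sqrt{3\,{\rm Tr}\,\Sigma}$. It exceeds the static Kalman value ${\rm Tr}\,\Sigma^{1/2}$ whenever the gyro is anisotropic.

### C. Coloured Gyro Noise

For $Q=qI$ and $\Gamma=J$, the optimal linear filter at rest has error
$$v_{\rm rest}=\sum_{i=1}^3\Psi(q^2j_i).$$

**Theorem 3.** Let Assumptions 1 and 2 hold, and let $\Gamma=J$. Suppose that $\mathcal Q$ contains $qI$, with $q>0$.

(a) If the references are isotropic and every $Q\in\mathcal Q$ satisfies ${\rm Tr}\,Q(t)^2\le3q^2$, then
$$\underline v=\overline v=v_{\rm rest}.$$

(b) For arbitrary references, if every $Q\in\mathcal Q$ satisfies $Q(t)\preceq qI$, then
$$v_{\rm rest}\le\underline v\le\overline v\le3\Psi(q^2{\rm Tr}\,J/3)\le\tfrac32v_{\rm rest}.$$

(c) The constant $3/2$ cannot be lowered, even for two references and $\mathcal Q=\{I\}$.

*Proof.* In both (a) and (b), the matrix $A=J^{1/2}RQ$ satisfies $|A|^2\le q^2{\rm Tr}\,J$. Lemmas 2 and 5 give $\overline v\le3\Psi(q^2{\rm Tr}\,J/3)$. Lemma 3 with $R_*=I$, together with (2) and Lemma 5, gives $\underline v\ge v_{\rm rest}$. The two bounds coincide in (a).

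The definition of $J$ implies $j_i\le{\rm Tr}\,J/2$. The function $\Psi$ is increasing and concave, with $\Psi(0)=0$. Hence
$$v_{\rm rest}\ge\sum_i\frac{2j_i}{{\rm Tr}\,J}\Psi(q^2{\rm Tr}\,J/2)\ge2\Psi(q^2{\rm Tr}\,J/3).$$
This proves (b).

For (c), take two unit references at a small angle $\alpha$, so that $J={\rm diag}(2,1+\cos\alpha,1-\cos\alpha)$. Let $\varphi=1+L\mathbf1_{\{|\nu|\le1\}}$. As $L\to\infty$, uniformly in small $\alpha$,
$$v_{\rm rest}=\frac2\pi\log L+O(1)+\Psi(1-\cos\alpha).$$

Let $R_*$ spin about the first axis at rate 2. The first two components of $R_*\dot N$ are independent and stationary. Their spectra are $\varphi$ and $1+\frac L2\mathbf1_{\{1\le|\nu|\le3\}}$. The equality in Lemma 5 applies to each separately, because its proof needs only convergence of Riemann sums. Discarding the third component decreases $\mathcal I$. Lemma 3 therefore gives
$$\underline v\ge\frac3\pi\log L-O(1).$$
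Let $\alpha\to0$, and then $L\to\infty$. ∎

The filter of Lemma 2 changes its gains with the measured motion. For the usual model with one bias mode and isotropic sensors, this is unnecessary.

**Theorem 4.** Let $J=\Gamma=I$, $\mathcal Q=\{qI\}$ and $\varphi(\nu)=1+c/(\nu^2+a^2)$, with $q,a,c>0$. Let $k,\kappa$ be the positive solution of
$$k^2=q^2+2\kappa,\qquad q^2c=\kappa^2+2a\kappa(a+k).$$
Then $\underline v=\overline v=3k$, and (11) with $K=kI$ attains this value.

*Proof.* The gain equations give
$$\nu^2+q^2\varphi(\nu)=\Big|i\nu+k+\frac\kappa{i\nu+a}\Big|^2.$$
Integrating in (9) gives $\Psi(q^2)=(k+a)-a=k$. Theorem 3 then yields the value.

Let $P$ be the second-moment matrix of $(R^\top e,(qz-b_1)/\sqrt\kappa)$ in (12). In the following, each $2\times2$ matrix is tensored with $I_3$:
$$A=\begin{pmatrix}-k&\sqrt\kappa\\-\sqrt\kappa&-a\end{pmatrix},\qquad P_*=\begin{pmatrix}k&\sqrt\kappa\\\sqrt\kappa&k+a\end{pmatrix}.$$
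The gain equations say that $P_*$ is stationary at rest. Thus $E=P-P_*$ satisfies
$$\dot E=AE+EA^\top+Z,\qquad Z=OP-PO,\qquad O={\rm diag}(-[\Omega]_\times,0).$$

Diagonal $2\times2$ matrices commute with $O$. Hence there is a scalar $\chi(t)$ with $\langle Y,Z\rangle=Y_{12}\chi$ for every symmetric $2\times2$ matrix $Y$. Also $\langle P,Z\rangle=0$ and $A+A^\top\preceq0$. Therefore
$$\tfrac12\tfrac d{dt}|E|^2\le-\sqrt\kappa\,\chi.$$

Let $\Lambda\succeq0$ solve $A^\top\Lambda+\Lambda A=-{\rm diag}(1,0)$. Its $(2,2)$ equation gives $\sqrt\kappa\Lambda_{12}=a\Lambda_{22}\ge0$. It follows that
$$\mathbb E|e|^2-3k=-\frac d{dt}\langle\Lambda,E\rangle+\Lambda_{12}\chi\le-\frac d{dt}\Big(\langle\Lambda,E\rangle+\frac{\Lambda_{12}}{2\sqrt\kappa}|E|^2\Big).$$
The expression in parentheses is at least $-\langle\Lambda,P_*\rangle$, and is uniformly bounded at the start of a window. Hence $\int_0^\tau\mathbb E|e|^2dt\le3k\tau+C$ for every motion. ∎

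## V. Numerical Illustration

The following numbers are evaluations of the formulas above, not simulations.

The example in [1] uses $r_1=(1,-1,1)^\top$, $r_2=(0,0,1)^\top$ and a sampling period of 0.01 s. Its per-sample standard deviations are 0.11 for the gyro and 0.1 for the vectors. The equivalent white-noise parameters are $\varepsilon=0.01$ and $Q=1.1I$. The eigenvalues of $J$ are $2-\sqrt2$, $2+\sqrt2$ and $4$.

With $\Gamma=I$, Theorem 2 gives $K\approx{\rm diag}(0.84,2.03,2.20)$ in the eigenbasis of $J$, and $\overline v\approx2.58$.

| Quantity | Mean $\lVert R^\top\hat R\rVert_{\rm I}$ |
|---|---|
| Reported in [1], 3 neurons, one motion | $2.3\times10^{-3}$ |
| Reported in [1], 50 neurons, one motion | $1.4\times10^{-3}$ |
| Leading minimax term $\varepsilon^2\overline v/4$, all motions | $6.5\times10^{-5}$ |

## VI. Conclusion

For isotropic white gyro noise, treating the gyro as an input is exactly justified by minimaxity. In the small-noise limit, anisotropy can make tumbling worse than rest, and Theorem 2 gives the resulting error. Under Assumption 2, low-pass gyro errors make rest the worst case for isotropic references. For other references, motion costs at most a factor of 3/2 in Wahba loss.

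Theorems 2–4 concern time averages and do not bound peak errors after a manoeuvre. The lower bounds of Theorems 1 and 2 may use arbitrarily fast motions. Two questions remain open: the exact value for anisotropic gyros at a fixed noise level, and the exact small-noise value for coloured noise with anisotropic references.

## Appendix: Proof of Proposition 1

In (4), take $r_i=e_i$ for $i=1,2,3$, $\Omega_m=e_1$ and $Q^2=a\,e_3e_3^\top$. Then $\mathbb E[R_t\mid R_s]=R_s\Phi_a(t-s)$, where
$$\Phi_a(u)=\exp\Big(u\big([e_1]_\times-\tfrac a2{\rm diag}(1,1,0)\big)\Big).$$
Put $H(Z)=\max_{R\in SO(3)}\langle R,Z\rangle$. This function is Lipschitz, and $|Z|/\sqrt3\le H(Z)\le\sqrt3|Z|$.

For uniform $R$, we have $\mathbb ER=0$ and $\mathbb E[R\langle R,Z\rangle]=Z/3$. Expanding the likelihood in $1/\sigma$ shows that the Bayes error at time $t$ is
$$\frac34-\frac1{12\sigma}\mathbb EH(Z_a)+O(\sigma^{-2}),\qquad Z_a=\int_0^tdV_s\,\Phi_a(t-s),$$
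where $V$ is a matrix Brownian motion. Since $Z_a$ is Gaussian, $\mathbb EH(Z_a)$ is comparable to $(\int_0^t|\Phi_a|^2du)^{1/2}$, with absolute constants.

For $a=1$, the exponent matrix is Hurwitz, so this integral is bounded in $t$. As $a\to\infty$, $\Phi_a(u)\to e_3e_3^\top$ for $u>0$, so the integral tends to $t$. Choose $t$ large, then $a$ large, and then $\sigma$ large. The Bayes error is then strictly smaller than for $a=1$. ∎

## References

[1] H. A. Hashim, M. Abouheaf, and K. G. Vamvoudakis, "Neural-adaptive stochastic attitude filter on SO(3)," *IEEE Control Syst. Lett.*, vol. 6, pp. 1549–1554, 2022.

[2] G. Wahba, "A least squares estimate of satellite attitude," *SIAM Rev.*, vol. 7, p. 409, 1965.

[3] E. J. Lefferts, F. L. Markley, and M. D. Shuster, "Kalman filtering for spacecraft attitude estimation," *J. Guid. Control Dyn.*, vol. 5, pp. 417–429, 1982.

[4] A. Barrau and S. Bonnabel, "Intrinsic filtering on Lie groups with applications to attitude estimation," *IEEE Trans. Autom. Control*, vol. 60, pp. 436–449, 2015.

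[5] Y. Ge et al., "The difference between the left and right invariant extended Kalman filter," arXiv:2507.04568, 2025.

[6] R. Mahony, T. Hamel, and J.-M. Pflimlin, "Nonlinear complementary filters on the special orthogonal group," *IEEE Trans. Autom. Control*, vol. 53, pp. 1203–1218, 2008.

[7] R. L. Farrenkopf, "Analytic steady-state accuracy solutions for two common spacecraft attitude estimators," *J. Guid. Control*, vol. 1, pp. 282–284, 1978.

[8] M. C. Yovits and J. L. Jackson, "Linear filter optimization with game theory considerations," *IRE Nat. Conv. Rec.*, pt. 4, pp. 193–199, 1955.

[9] S. Bonnabel and A. Barrau, "An intrinsic Cramér–Rao bound on SO(3) for (dynamic) attitude filtering," arXiv:1503.04701, 2015.

[10] S. Verdú and H. V. Poor, "Minimax linear observers and regulators for stochastic systems with uncertain second-order statistics," *IEEE Trans. Autom. Control*, vol. 29, pp. 499–511, 1984.

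[11] J. Kiefer, "Invariance, minimax sequential estimation, and continuous time processes," *Ann. Math. Statist.*, vol. 28, pp. 573–601, 1957.

[12] I. A. Ibragimov and R. Z. Has'minskii, *Statistical Estimation: Asymptotic Theory*. Springer, 1981.

[13] T. E. Duncan, "On the calculation of mutual information," *SIAM J. Appl. Math.*, vol. 19, pp. 215–220, 1970.

[14] A. Horn, "On the singular values of a product of completely continuous operators," *Proc. Natl. Acad. Sci. USA*, vol. 36, pp. 374–375, 1950.

[15] M. Fiedler, "Bounds for the determinant of the sum of Hermitian matrices," *Proc. Amer. Math. Soc.*, vol. 30, pp. 27–31, 1971.

[16] A. W. Marshall, I. Olkin, and B. C. Arnold, *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. Springer, 2011.

[17] D. W. Stroock and S. R. S. Varadhan, "Limit theorems for random walks on Lie groups," *Sankhyā Ser. A*, vol. 35, pp. 277–294, 1973.
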